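# Two Applications of the Descent Lemma Prove Convergence of SGD with Momentum under an Increasing Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamo and Iiduka showed that mini-batch stochastic gradient descent with momentum (SGDM), run with a constant learning rate and an exponentially growing batch size, drives the smallest expected gradient norm to zero at the rate $O(1/\sqrt T)$. We give a short proof of their explicit bound. We apply the descent lemma from the current iterate to the next iterate and to the previous one. A weighted sum of the two inequalities cancels the momentum cross term and telescopes. The proof needs no auxiliary iterate, Lyapunov function, or Young's inequality. It allows arbitrary batch sizes and gives a smaller variance term. The original theorem is printed with a wider learning-rate range than its proof uses. We prove the bound on that whole range for learning rates up to $1/L$, where $L$ is the smoothness constant, and show that it is false beyond $1/L$.

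**Keywords:** descent lemma; increasing batch size; nonconvex optimization; stochastic heavy ball

## 1. Introduction

Momentum is a standard addition to stochastic gradient descent (SGD) in neural network training. Its two basic forms are the stochastic heavy ball (SHB), which goes back to Polyak (1964), and normalized SHB (NSHB). Given a mini-batch gradient $g_t$ of an $L$-smooth, possibly nonconvex loss $f$, NSHB sets
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\eta m_t .$$
The main result of Kamo and Iiduka (2025, Theorem 3.2) is an explicit $O(1/T)$ bound on $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2$ when $\eta$ and $\beta$ are constant and the batch size $b_t$ grows exponentially.

The obstacle in such an analysis is the cross term $\langle\nabla f(\theta_t),m_{t-1}\rangle$, which has no definite sign. The usual remedy is to follow the auxiliary iterate $z_t=(\theta_t-\beta\theta_{t-1})/(1-\beta)$ and then control the difference between $\nabla f(z_t)$ and $\nabla f(\theta_t)$. Table 1 lists the closest analyses.

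**Table 1.** Analyses of NSHB with constant $\eta$ and $\beta$. Here $\Delta=f(\theta_0)-f^\star$ is the initial gap, $V_T=\sum_{t<T}\sigma^2/b_t$ is the accumulated variance, and $\eta_1,\eta_2$ are defined in (5). Rows (a) and (c) assume a constant variance bound. Row (c) relies on its authors' description of their constant-parameter analysis.

| Analysis | Auxiliary iterate | Lyapunov function | Learning rate | Bound on $T\min_{t<T}\mathbb E\Vert\nabla f(\theta_t)\Vert^2$ |
|---|---|---|---|---|
| (a) Liu et al. (2020, Thm. 1) | yes | one term per past step | $O(\frac{1-\beta}{L})$ | $O(\frac{\Delta}{\eta}+L\eta V_T)$ |
| (b) Kamo and Iiduka (2025) | yes | one term per past step | $\le\min\{\eta_1,\eta_2\}$ in the proof | $\frac{2\Delta}{\eta}+\frac{2}{1-\beta^2}L\eta V_T$ |
| (c) Wang and Yurtsever (2026, Thm. 4) | yes | none | $\le\frac{1-\beta}{3L}$ | same order as (a) |
| (d) Kondo and Iiduka (2026, Thm. 1) | no | two terms | $<\frac{1+\beta}{L}$ | $\frac{2\Delta}{(1-\beta)\eta}+V_T$ |
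| **Theorem 3.1** | **no** | **none** | $\le\frac{1-\beta}{(1+\beta)L}$ | $\frac{2\Delta}{\eta}+(1+\beta)L\eta V_T$ |

Proof (b) adapts (a) through four lemmas and a recursively defined sequence of Lyapunov weights. Analyses (c) and (d) are later simplifications, each of which removes one of the two devices. Result (d) permits larger learning rates, but it does not imply (b): its first term is larger by the factor $1/(1-\beta)$, and its second term lacks the factor $L\eta$.

### 1.1 Contribution

1. **A simpler proof.** We remove both devices and obtain a bound stronger than (b) (Theorem 3.1). The only inequalities needed, apart from the variance bound, are the descent lemma and convexity of $\|\cdot\|^2$. This proves the Kamo–Iiduka theorem for every $\beta$ on the range of $\eta$ used in their proof. For $\beta\ge1/7$ it also covers the wider range printed in their statement.

2. **The rest of the printed range.** For $\beta<1/7$, the printed range contains learning rates that neither their proof nor Theorem 3.1 reaches. A short supplementary argument proves the bound for those with $\eta\le1/L$ (Theorem 3.2). For $\eta>1/L$ the bound is false (Section 3.3).

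## 2. Problem Setting and Mini-batch SGDM

### 2.1 Empirical loss

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i\colon\mathbb R^d\to\mathbb R$ is differentiable. Sums and minima over $t<T$ start at $t=0$. The following conditions are implied by Assumption 1 of Kamo and Iiduka (2025).

**Assumption 1.**

- **(A1)** $\nabla f$ is $L$-Lipschitz with $L>0$, and $f^\star:=\inf f>-\infty$.
- **(A2)** A random index $\xi\in\{1,\dots,n\}$ satisfies $\mathbb E[\nabla f_\xi(\theta)]=\nabla f(\theta)$ and $\mathbb E\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for every $\theta$.
- **(A3)** At step $t$, the indices $\xi_{t,1},\dots,\xi_{t,b_t}$ are independent copies of $\xi$, independent of the past. The batch sizes $b_t$ are deterministic.

Integrating $\nabla f$ along a segment turns (A1) into
$$\bigl|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\bigr|\le\frac L2\|y-x\|^2\qquad(x,y\in\mathbb R^d).\tag{1}$$
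The upper bound on $f(y)$ in (1) is the *descent lemma*.

### 2.2 The NSHB and SHB iterations

**Algorithm 1 (mini-batch NSHB).** Fix $\theta_0\in\mathbb R^d$, $\eta>0$ and $\beta\in[0,1)$, and put $m_{-1}=0$. For $t=0,1,\dots$, compute
$$g_t=\frac1{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(\theta_t),\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\eta m_t .$$

SHB uses $m_t=\beta m_{t-1}+g_t$ and $\theta_{t+1}=\theta_t-\alpha m_t$ instead. Multiplying its buffer by $1-\beta$ gives Algorithm 1 with $\eta=\alpha/(1-\beta)$. Every result below therefore transfers to SHB by this substitution.

## 3. Mini-batch SGDM with Arbitrary and Increasing Batch Sizes

### 3.1 Arbitrary batch size scheduler

Put
$$\bar\eta:=\frac{1-\beta}{(1+\beta)L}.$$

**Theorem 3.1 (NSHB with arbitrary batch sizes).** *Under Assumption 1, run Algorithm 1 with $\beta\in[0,1)$ and $0<\eta\le\bar\eta$. For every $T\ge1$,*
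$$\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_0)-f^\star)}{\eta}+(1+\beta)L\eta\sum_{t<T}\frac{\sigma^2}{b_t}.\tag{2}$$

The proof, given in full in Appendices A.1 and A.2, has three steps.

1. Convexity bounds $\sum_t\mathbb E\|m_t\|^2$ by $\sum_t\mathbb E\|\nabla f(\theta_t)\|^2$ plus noise.
2. We add the descent lemma from $\theta_t$ to $\theta_{t+1}$ and $\beta$ times the descent lemma from $\theta_t$ to $\theta_{t-1}$. The linear terms combine into $-\eta(1-\beta)\langle\nabla f(\theta_t),g_t\rangle$, so the cross term disappears.
3. We sum over $t$ and use the fact that $f$ is bounded below.

For $\beta=0$, (2) is the classical SGD bound on the classical range $\eta\le1/L$. For any schedule with $\sum_t1/b_t<\infty$, its right-hand side stays bounded as $T$ grows.

### 3.2 Exponentially increasing batch size scheduler

Let $\delta>1$. Training is divided into phases $m=0,\dots,M$, and phase $m$ has $E_m$ epochs of $K_m$ steps each. The schedule is
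$$b_t=\delta^mb_0\quad\text{for every step $t$ of phase $m$}.\tag{3}$$
Write $K_{\max}=\max_mK_m$ and $E_{\max}=\max_mE_m$. Summing a geometric series gives
$$V_T:=\sum_{t<T}\frac{\sigma^2}{b_t}\le\bar V:=\frac{\sigma^2K_{\max}E_{\max}\,\delta}{(\delta-1)b_0}.\tag{4}$$
The two learning-rate thresholds of Kamo and Iiduka are
$$\eta_1:=\frac{1-\beta}{2\sqrt2\sqrt{\beta+\beta^2}\,L},\qquad\eta_2:=\frac{(1-\beta)^2}{(5\beta^2-6\beta+5)L}.\tag{5}$$
The next statement is their main theorem, with the necessary condition $\eta\le1/L$ added.

**Theorem 3.2 (NSHB with exponentially growing batch size).** *Under Assumption 1, run Algorithm 1 with $\beta\in(0,1)$ and schedule (3), where $\beta^2\delta>1$. Let $0<\eta\le\max\{\eta_1,\eta_2\}$ and $\eta\le1/L$. After any number $T\ge1$ of steps,*
$$\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_0)-f^\star)}{\eta T}+\frac{2L\eta\sigma^2K_{\max}E_{\max}\delta}{(\beta^2\delta-1)b_0T}\left(\frac{\beta^2}{1-\beta^2}-\frac1{\delta-1}\right).\tag{6}$$
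*In particular, $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|=O(1/\sqrt T)$, with a constant depending on the schedule only through $K_{\max}E_{\max}$, $b_0$ and $\delta$.*

The proof is in Appendix A.2.

### 3.3 Setting of the learning rate $\eta$

Kamo and Iiduka state (6) under $\eta\le\max\{\eta_1,\eta_2\}$ alone. Their Lemma A.3 assumes $\eta\le\eta_1$, and the proof of their Lemma A.4 also uses $\eta\le\eta_2$. Their argument therefore addresses $\eta\le\min\{\eta_1,\eta_2\}$.

The condition $\eta\le1/L$ is automatic on that smaller range. It is also automatic on the printed range whenever $\beta\ge(4\sqrt2-5)/7\approx0.094$. For smaller $\beta$ it cannot be omitted.

To see this, take $d=1$, $\theta_0=1$ and $f_i(\theta)=L\theta^2/2$ for all $i$. Then $\sigma=0$, and the batch sizes play no role. At $T=1$, (6) reads $L^2\le L/\eta$, which fails for **every** $\eta>1/L$.

The rate itself can fail as well. With $L=1$ and $\beta=0.01$, the value $\eta=3$ is below $\eta_1\approx3.48$. The iteration becomes $\theta_{t+1}=-1.96\,\theta_t-0.01\,\theta_{t-1}$ with $\theta_{-1}=\theta_0=1$. By induction $|\theta_{t+1}|\ge1.95|\theta_t|$, so the left-hand side of (6) equals $1$ for all $T$.

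Thus Theorem 3.2 covers every pair $(\beta,\eta)$ in the printed range for which the printed conclusion is true.

### 3.4 Comparison with earlier proofs

**Proofs with an auxiliary iterate.** Besides rows (a)–(c) of Table 1, these include Defazio (2020), Fazla et al. (2026, Theorem 3), and Tao et al. (2026, Appendix C.1, for $\beta=1/2$). This route derives a recursion for $z_t$, expands $f$ along it, compares $\nabla f(z_t)$ with $\nabla f(\theta_t)$, splits the resulting inner product into squares, and bounds the momentum. Our proof keeps only the expansion of $f$, now along the actual iterates, and the momentum bound. It never compares gradients at two different points. As a result, Theorem 3.1 remains true if the Lipschitz condition in (A1) is weakened to the descent lemma alone.

**Proofs without one.** Kondo and Iiduka (2026) cancel the cross term against the expansion of a tuned multiple of $\|m_t\|^2$, which gives the weaker bound (d). The closest argument in spirit is that of Li and Orabona (2020, Lemma 2). They use Lipschitz continuity to relate $\langle\nabla f(\theta_t),m_t\rangle$ to its previous value, unroll this recursion, and exchange double sums. The backward descent inequality replaces those steps here.

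**Borrowed ingredients.** Lemma A.1 is the convexity estimate used by Li and Orabona, with the noise separated first. Telescoping by means of $m_t-\beta m_{t-1}=(1-\beta)g_t$ appears in Alacaoglu et al. (2020). In the convex case, Ghadimi et al. (2015) compare $\langle\nabla f(\theta_t),\theta_t-\theta_{t-1}\rangle$ with $f(\theta_t)-f(\theta_{t-1})$, in the direction opposite to ours. Estimate (4) is standard for this schedule (Umeda and Iiduka, 2025). Inequality (12), which we derive and use only in Appendix A.3, is the smooth interpolation inequality of Taylor et al. (2017). Abbaszadehpeivasti et al. (2022) used it in a similar way for gradient descent.

## 4. Conclusion

Applying the descent lemma toward both neighbors of an iterate removes the cross term from the analysis of SGDM. The resulting telescoping argument proves the theorem of Kamo and Iiduka, replaces its variance factor $2/(1-\beta^2)$ by $1+\beta$ for $\eta\le\bar\eta$, and needs no relation between $\beta$ and $\delta$. Within the printed learning-rate range, their bound is valid exactly when $\eta\le1/L$.

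## Appendix A. Proofs

### A.1 Notation and a lemma

Set $\theta_{-1}:=\theta_0$, so that $\theta_{t-1}=\theta_t+\eta m_{t-1}$ for all $t\ge0$. Define
$$F_t:=\mathbb E[f(\theta_t)]-f^\star,\qquad G_t:=\mathbb E\|\nabla f(\theta_t)\|^2,\qquad P_t:=\mathbb E\|m_t\|^2 .$$
These numbers are nonnegative, with $F_{-1}=F_0$ and $P_{-1}=0$. They are finite because each iterate takes finitely many values.

Let $\mathbb E_t$ denote expectation given the samples drawn before step $t$. Given those samples, $g_t-\nabla f(\theta_t)$ is an average of $b_t$ independent centered vectors, each of variance at most $\sigma^2$. With $\sigma_t^2:=\sigma^2/b_t$, this gives
$$\mathbb E_t[g_t]=\nabla f(\theta_t),\qquad\mathbb E_t\|g_t-\nabla f(\theta_t)\|^2\le\sigma_t^2.\tag{7}$$
We use the sampling only through (7). A step that uses the exact gradient satisfies (7) with $\sigma_t=0$. Write $V_N:=\sum_{t<N}\sigma_t^2$.

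**Lemma A.1.** *For every $\eta>0$ and $N\ge0$,*
$$\sum_{t<N}P_{t-1}\le\sum_{t<N}P_t\le\sum_{t<N}G_t+(1-\beta)V_N .$$

*Proof.* The first inequality holds because $P_{-1}=0$. By (7) and convexity of $\|\cdot\|^2$,
$$
\begin{aligned}
P_t&\le\mathbb E\|\beta m_{t-1}+(1-\beta)\nabla f(\theta_t)\|^2+(1-\beta)^2\sigma_t^2\\
&\le\beta P_{t-1}+(1-\beta)G_t+(1-\beta)^2\sigma_t^2 .
\end{aligned}
$$
Sum over $t<N$, apply the first inequality, rearrange, and divide by $1-\beta$. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Fix $T$. The claim involves only the first $T$ steps, so we may continue the run with exact gradients for $t\ge T$. Then $V_N=V_T$ for all $N\ge T$.

The descent lemma at $\theta_t$, applied to $\theta_{t+1}=\theta_t-\eta m_t$ and to $\theta_{t-1}=\theta_t+\eta m_{t-1}$, gives
$$
\begin{aligned}
f(\theta_{t+1})-f(\theta_t)&\le-\eta\langle\nabla f(\theta_t),m_t\rangle+\tfrac{L\eta^2}{2}\|m_t\|^2,\\
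f(\theta_{t-1})-f(\theta_t)&\le\eta\langle\nabla f(\theta_t),m_{t-1}\rangle+\tfrac{L\eta^2}{2}\|m_{t-1}\|^2 .
\end{aligned}
$$
Add $\beta$ times the second line to the first and take expectations. Since $m_t-\beta m_{t-1}=(1-\beta)g_t$, (7) yields
$$(F_{t+1}-\beta F_t)-(F_t-\beta F_{t-1})\le-\eta(1-\beta)G_t+\tfrac{L\eta^2}{2}(P_t+\beta P_{t-1}).\tag{8}$$

Let $N\ge T$. Sum (8) over $t<N$ and apply Lemma A.1. Then use $(1+\beta)L\eta\le1-\beta$ and discard the terms $-G_t$ with $t\ge T$:
$$
\begin{aligned}
F_N-\beta F_{N-1}
&\le(1-\beta)F_0-\eta(1-\beta)\sum_{t<N}G_t+\frac{(1+\beta)L\eta^2}{2}\Bigl(\sum_{t<N}G_t+(1-\beta)V_T\Bigr)\\
&\le(1-\beta)\Bigl(F_0-\frac\eta2\sum_{t<T}G_t+\frac{(1+\beta)L\eta^2}{2}V_T\Bigr)=:c .
\end{aligned}
$$
Thus $0\le F_N\le F_{N-1}+c$ for all $N\ge T$, where $c$ does not depend on $N$. A nonnegative sequence cannot decrease by a fixed amount forever. Hence $c\ge0$, which is (2). ∎

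*Proof of Theorem 3.2.* Since
$$\frac{\beta^2}{1-\beta^2}-\frac1{\delta-1}=\frac{\beta^2\delta-1}{(1-\beta^2)(\delta-1)},$$
inequality (6) is equivalent to
$$T\min_{t<T}G_t\le\frac{2F_0}{\eta}+\frac{2L\eta}{1-\beta^2}\,\bar V.\tag{9}$$
If $\eta\le\bar\eta$, then (9) follows from (2), (4) and $1+\beta\le2/(1-\beta^2)$. Moreover,
$$\frac{\eta_2}{\bar\eta}=\frac{1-\beta^2}{5\beta^2-6\beta+5}<1,\qquad\Bigl(\frac{\eta_1}{\bar\eta}\Bigr)^2=\frac{1+\beta}{8\beta}.$$
The proof is therefore complete whenever $\eta\le\min\{\eta_1,\eta_2\}$, and also whenever $\beta\ge1/7$.

The only case left is $\beta<1/7$ and $\bar\eta<\eta\le1/L$. There,
$$\frac{2L\eta}{1-\beta^2}>\frac{2}{(1+\beta)^2}>\frac{49}{32}>\frac32,$$
so (9) follows from (4) and Proposition A.2 below.

Finally, $\mathbb E\|\nabla f(\theta_t)\|\le\sqrt{G_t}$ gives the stated rate. ∎

### A.3 Small momentum weights with large learning rates

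This section is needed only for learning rates that lie outside the range used in the original proof.

**Proposition A.2.** *Under Assumption 1, if $\beta\le1/7$ and $0<\eta\le1/L$, then for all $T\ge1$,*
$$T\min_{t<T}G_t\le\frac{2F_0}{\eta}+\frac32V_T .$$

*Proof.* Write $h_t=\nabla f(\theta_t)$ and $e_t=m_t-h_t$. Replace $L$ by $1/\eta$ in (1) and complete the squares. For every $w\in\mathbb R^d$,
$$f(w)\le f(\theta_t)-\tfrac\eta2\|h_t\|^2+\tfrac1{2\eta}\|w-(\theta_t-\eta h_t)\|^2,\tag{10}$$
$$f(w)\ge f(\theta_{t+1})+\tfrac\eta2\|h_{t+1}\|^2-\tfrac1{2\eta}\|w-(\theta_{t+1}+\eta h_{t+1})\|^2.\tag{11}$$
The points $\theta_{t+1}+\eta h_{t+1}$ and $\theta_t-\eta h_t$ differ by $\eta(h_{t+1}-e_t)$. Taking $w$ to be their midpoint gives
$$\|h_t\|^2+\|h_{t+1}\|^2\le\tfrac2\eta\bigl(f(\theta_t)-f(\theta_{t+1})\bigr)+\tfrac12\|h_{t+1}-e_t\|^2.\tag{12}$$
The identity $\frac12\|h-e\|^2=\frac34\|h\|^2+\frac32\|e\|^2-\frac14\|h+2e\|^2$ then implies
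$$G_t+\tfrac14G_{t+1}\le\tfrac2\eta(F_t-F_{t+1})+\tfrac32\,\mathbb E\|e_t\|^2.\tag{13}$$

Next, $e_t=\beta(m_{t-1}-h_t)+(1-\beta)(g_t-h_t)$, so (7) gives
$$\mathbb E\|e_t\|^2\le2\beta^2(P_{t-1}+G_t)+(1-\beta)^2\sigma_t^2 .$$
By Lemma A.1 and $\beta\le1/7$,
$$\sum_{t<T-1}\mathbb E\|e_t\|^2\le4\beta^2\sum_{t<T-1}G_t+(1-\beta)(1-\beta+2\beta^2)V_T\le\frac16\sum_{t<T-1}G_t+V_T .$$
Summing (13) over $t<T-1$ therefore yields
$$\sum_{t<T-1}\Bigl(\frac34G_t+\frac14G_{t+1}\Bigr)+\frac2\eta F_{T-1}\le\frac{2F_0}{\eta}+\frac32V_T .$$
Finally, (10) with $t=T-1$ and $w=\theta_{T-1}-\eta h_{T-1}$, together with $f(w)\ge f^\star$, gives $G_{T-1}\le\frac2\eta F_{T-1}$. The left-hand side above is thus at least $T\min_{t<T}G_t$. ∎
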